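# Fast Triangle Counting and Matrix Multiplication in Two Rounds of Map-Reduce with Large Reducers

Claude

*Autonomous unpublished manuscript*

## Abstract

Listing the triangles of a graph with $n$ nodes and $m$ edges in one round of map-reduce, with reducers of size $q$, requires replication rate of order $\sqrt{m/q}$. We show that for large reducers, counting them exactly is polynomially cheaper, given one additional reducer in a second round. For every $\delta>0$ there is a $\gamma>0$ such that, when $n^{2-\gamma}\le q\le m$, replication rate $O((m/q)^{\omega/2-1+\delta}\log n)$ suffices with high probability. Here $\omega$ is the exponent of matrix multiplication. The first round shuffles only unmodified edges.

For the weighted triangle sum on dense inputs, and $q$ in the same range, further rounds give almost nothing. Two rounds come within a factor $O((n^2/q)^\delta)$ of every algorithm with fixed routing whose reducers compute polynomials.

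The same method multiplies $n\times n$ matrices in two rounds with communication $O(n^2(n^2/q)^{3/7})$, for $n^{2-\gamma}\le q\le n^2$ and some $\gamma>0$. The standard two-phase algorithm costs $4n^2(n^2/q)^{1/2}$, and we prove that no algorithm with a linear second round costs less.

## 1. Introduction

Afrati, Das Sarma, Salihoglu, and Ullman [1] measure a map-reduce algorithm by its *reducer size* $q$, the most values any reducer receives, and its *replication rate*, the communication per input. They show that one-round triangle listing has replication rate $\Theta(\sqrt{m/q})$. They also show that a second round lowers the communication for matrix multiplication from $4n^4/q$ to $4n^3/\sqrt q$. They close by asking for an analysis of two or more rounds, beginning with a join followed by an aggregation. We take up that question for the triangle join and for matrix multiplication.

### 1.1 What a Second Round Can Buy

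The natural two-round plan computes the join in the first round and adds partial sums in the second. It brings the three edges of each triangle together somewhere, so it pays the full price of listing.

Strassen-like algorithms avoid this price by multiplying linear combinations of matrix blocks. However, a mapper sees one input at a time and cannot form these combinations. One round is spent encoding, a second multiplying, and a third collecting the results. Encoding can also turn sparse data into dense data.

We show how to omit the encoding round. The first-round reducers work on raw inputs and compute a wrong answer, but the error is determined by short summaries of the data. The second round receives the summaries and corrects the error. To do so it must multiply, as well as add, the values it receives.

### 1.2 Outline of the Paper

- We extend the model of [1] to several rounds and define an exponent $\tau$ with $1\le\tau\le\omega/2$ (Section 2).
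- We show how to replace encoded data by raw data with an arbitrarily small loss in the exponent (Section 3).
- For the dense triangle sum, algorithms with fixed routing and polynomial reducers need replication rate $\Omega((n^2/q)^{\tau-1})$, however many rounds they use. Two rounds approach this exponent when $q\ge n^{2-\gamma}$, and the algorithm extends to graphs with $m\ge q$ edges (Section 4).
- For $q\ge n^{2-\gamma}$, we lower the exponent in the replication rate of two-round matrix multiplication from $1/2$ to $3/7$ (Section 5).

The upper bounds are asymptotic. The constant $\gamma$ is very small, the hidden constants are very large, and we do not charge for computation inside a reducer. Section 4.4 shows that some lower limit on $q$ is unavoidable for the triangle sum.

### 1.3 Related Work

Triangle algorithms that meet the listing bound appear in [20], and in [9] for the congested clique. Lower bounds of order $n^3/\sqrt q$ for matrix multiplication hold for any number of rounds if every elementary product must be formed [11, 17].

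Parallel Strassen-like algorithms [6, 8, 15] are the closest earlier upper bounds. They reach communication about $n^2(n^2/q)^{\omega/2-1}$, and they encode before they multiply. When $m/q$ and $n^2/m$ are both small powers of $n$, our cost for counting triangles is polynomially below both this bound and the listing bound. We use fast matrix multiplication as a black box. It is known that $\omega<2.372$ [3], and a recent preprint proves $\omega\le 9/4$ over the complex numbers [16].

Our construction combines two ideas from elsewhere. Lemma 3.1 is the coded caching scheme of Maddah-Ali and Niesen [14], in the form for linear demands given by Wan, Sun, Ji, Tuninetti, and Caire [21]. Coded caching was brought to map-reduce in [13], where the saving comes from multicast; here every copy of a message is charged. Lemma 3.3 adapts the expansion used to show that Kronecker powers are not rigid [2, 5].

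Section 5.2 uses an identity of Schönhage [18], restricting its powers as Coppersmith does [10]. Alman and Vassilevska Williams [4] also exploit the sparsity of one side of this identity. Our lower bounds use Strassen's method of homogeneous parts [19] and a probing argument like Jukna's for depth-two circuits [12].

## 2. The Model

Inputs and messages are elements of a field $\mathbb F$. An *algorithm* consists of reducers arranged in rounds:

1. Each first-round reducer receives a fixed set of inputs.
2. Each later reducer receives fixed numbers of messages from fixed reducers of earlier rounds. A message is a function of the values its sender received.
3. The reducers of the last round produce the outputs.

No reducer may receive more than $q$ values. The *cost* is the total number of values received in all rounds. The replication rate is the cost divided by the number of inputs.

An algorithm is *polynomial* if every message and output is a polynomial, of any degree, in the values its reducer received, and the outputs are correct as formal polynomials. Standard and Strassen-like algorithms are polynomial, and so are ours.

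### 2.1 Two Problems

**Example 2.1.** *The triangle sum.* The inputs are the entries of three $n\times n$ matrices, and the only output is
$$T_n(A,B,C)=\sum_{i,j,k}a_{ij}b_{jk}c_{ki}.$$
This is a three-way join followed by a `SUM`. If all three matrices are the adjacency matrix of a graph, the output is six times the number of triangles. For graphs, as in [1], only the edges actually present are sent and charged for.

**Example 2.2.** *Matrix multiplication.* The inputs are the entries of $A$ and $B$, and the outputs are the entries of $AB$. Output $(i,k)$ is the coefficient of $c_{ki}$ in $T_n$.

### 2.2 Thin and Raw Forms

Consider a trilinear form and one of its three arguments, having $d$ coordinates. The form is *$\phi$-thin* in that argument if it depends on the argument only through at most $\phi d$ linear combinations of the coordinates. It is *$\phi$-raw* there if it depends on at most $\phi d$ of the coordinates themselves. Every form is 1-raw.

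The tensor product $F\otimes G$ has pairs of coordinates as its coordinates and products of coefficients as its coefficients. In particular, $T_n\otimes T_{n'}=T_{nn'}$ after renaming coordinates. If $F$ is $\phi$-thin and $G$ is $\psi$-thin in the same argument, then in that argument:

- $F\otimes G$ is $\phi\psi$-thin.
- $F+G$, when defined, is $(\phi+\psi)$-thin.

Both rules also hold with "raw" in place of "thin."

**Definition 2.3.** For $K>1$, a *$(P,K)$-splitting* of $T_n$ writes it as a sum of $P$ trilinear forms, each $1/K$-thin in all three arguments. The splitting is *raw* in an argument if each of these forms is $1/K$-raw there. Let $\tau=\tau(\mathbb F)$ be the infimum of $\log P/\log K$ over all splittings of all $T_n$.

Since $T_n$ is not $\phi$-thin for any $\phi<1$, every splitting has $P\ge K$. An expression for $T_k$ as a sum of $P$ products of three linear forms is a $(P,k^2)$-splitting. The infimum of $\log P/\log k$ over such expressions is $\omega$, which depends only on the characteristic of $\mathbb F$ [7, Chapter 15]. Thus
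$$1\le\tau\le\omega/2\le 3/2 .$$

### 2.3 The Recipe for Two-Round Algorithms

Both of our algorithms are built in four steps.

1. **Split.** Start from a splitting with a good exponent.
2. **Make the pieces raw.** Use coded caching, which leaves a moderately thin remainder.
3. **Shrink the remainder.** Take tensor powers until the remainder is very thin.
4. **Assign the work.** Give the pieces to the first round and finish the remainder in the second.

### 2.4 Our Results

In Table 2, $\delta>0$ is arbitrary, $\gamma>0$ is a suitable constant that may depend on $\delta$, and $n$ is large.

**Table 1: Lower bounds on cost.**

| Problem | Algorithms | Lower bound |
|---|---|---|
| Triangle sum | polynomial, any number of rounds, $q\le n^2$ | $\frac1{16}n^2(n^2/q)^{\tau-1}$ (Theorem 4.1) |
| Triangle sum | two rounds, finite field, $q\ge 2n$ | $n^6/q^3$ (Theorem 4.4) |
| Matrix multiplication | two rounds, linear second round | $4n^3/\sqrt q$ (Theorem 5.1) |

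**Table 2: Upper bounds on cost, in two rounds.**

| Problem | Reducer size | Upper bound |
|---|---|---|
| Triangle sum | $n^{2-\gamma}\le q\le n^2$ | $O(n^2(n^2/q)^{\tau-1+\delta})$ (Theorem 4.2) |
| Triangle counting, randomized | $n^{2-\gamma}\le q\le m$ | $O(m(m/q)^{\omega/2-1+\delta}\log n)$ (Theorem 4.3) |
| Matrix multiplication | $n^{2-\gamma}\le q\le n^2$ | $O(n^2(n^2/q)^{3/7})$ (Theorem 5.3) |

## 3. Removing the Encoding Round

Fix disjoint sets of arguments $U,E\subseteq\{1,2,3\}$. The arguments in $U$ are raw already, and we wish to make those in $E$ raw. Call a form *$\phi$-local* if it is $\phi$-thin in all arguments and $\phi$-raw in those of $U\cup E$. A *$(P,\phi,\epsilon)$-plan* for $T_N$ is an identity
$$T_N=\sum_\rho F_\rho+\sum_{j\in E}D_j$$
with at most $P$ *pieces* $F_\rho$, each $\phi$-local, in which each *remainder* $D_j$ is $\epsilon$-thin in argument $j$.

### 3.1 Making the Pieces Raw

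Suppose two reducers want to apply linear maps $u_1$ and $u_2$, respectively, to both of two vectors $x_1,x_2$. Reducer 1 holds only $x_1$, and reducer 2 holds only $x_2$. The single *sketch* $u_1(x_2)+u_2(x_1)$ supplies what each is missing. The general scheme is as follows.

**Lemma 3.1** ([14, 21]). *Let $u_1,\dots,u_P:\mathbb F^d\to\mathbb F^s$ be linear maps with $s\le d/K$, and let $1/K<\epsilon\le1$. There is an integer $M$, depending only on $P,K,\epsilon$, and a linear map $\Pi$ from $(\mathbb F^d)^M$ to vectors of length at most $\epsilon dM$, with the following property. For each $\rho$, the result of applying $u_\rho$ to all $M$ blocks of $x$ equals*
$$L_\rho(x)+L'_\rho(\Pi x),$$
*where $L_\rho,L'_\rho$ are linear and $L_\rho$ reads at most a fraction $1/(\epsilon K)$ of the coordinates.*

**Proof.** Let $t=\lfloor P/(\epsilon K)\rfloor<P$ and $M=\binom Pt$. Index the blocks $x_S$ by the $t$-subsets $S$ of $\{1,\dots,P\}$. For each $(t+1)$-subset $W$, put
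$$(\Pi x)_W=\sum_{\pi\in W}u_\pi(x_{W\setminus\{\pi\}}).$$
The length of $\Pi x$, divided by $dM$, is $\frac sd\cdot\frac{P-t}{t+1}\le\frac{P}{K(t+1)}\le\epsilon$.

Let $L_\rho$ read the blocks whose index contains $\rho$. They are a fraction $t/P\le 1/(\epsilon K)$ of all blocks. If $\rho\in S$, then $u_\rho(x_S)$ is computed from one of them. Otherwise
$$u_\rho(x_S)=(\Pi x)_{S\cup\{\rho\}}-\sum_{\pi\in S}u_\pi\bigl(x_{(S\cup\{\rho\})\setminus\{\pi\}}\bigr),$$
and every block in the last sum has $\rho$ in its index. ∎

A first-round reducer never sees the sketch. Trilinearity lets us set aside all the terms that involve it.

**Lemma 3.2.** *If $T_n$ has a $(P,K)$-splitting that is raw in the arguments of $U$, and $1/K<\epsilon\le1$, then $T_{nM}$ has a $(P,1/(\epsilon K),\epsilon)$-plan, with $M$ as in Lemma 3.1.*

**Proof.** Write $T_n=\sum_\rho G_\rho$, where $G_\rho$ depends on argument $j$ through a linear map $u^j_\rho$ with $\lfloor n^2/K\rfloor$ components. For $j\in U$, this map selects coordinates. Then $T_{nM}=\sum_\rho G_\rho\otimes T_M$. Each argument now consists of $M^2$ blocks of $n^2$ coordinates, and
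$$G_\rho\otimes T_M=H_\rho\bigl(\lambda^1_\rho(A),\lambda^2_\rho(B),\lambda^3_\rho(C)\bigr),$$
where $H_\rho$ is trilinear and $\lambda^j_\rho$ applies $u^j_\rho$ to every block.

For each $j\in E$, divide the blocks into $M$ batches of $M$ and apply Lemma 3.1 to each batch. We obtain $\lambda^j_\rho=L_{\rho,j}+L'_{\rho,j}\Pi_j$. The map $L_{\rho,j}$ reads at most a fraction $1/(\epsilon K)$ of the coordinates. The map $\Pi_j$ has at most $\epsilon(nM)^2$ components and does not depend on $\rho$.

Substitute these sums into $H_\rho$ and expand. Let $F_\rho$ be the term that takes $L_{\rho,j}$ for every $j\in E$. It is $1/(\epsilon K)$-local. Assign each other term to the least $j$ for which it takes $L'_{\rho,j}\Pi_j$. Let $D_j$ be the sum, over all $\rho$, of the terms assigned to $j$. It depends on argument $j$ only through $\Pi_j$, so it is $\epsilon$-thin there. ∎

### 3.2 Shrinking the Remainder

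Lemma 3.2 is not enough by itself. A sketch fits in one reducer only if $\epsilon$ is about $1/K$ or less, and at that point each piece reads the whole input. We therefore use the lemma with constant $\epsilon$ and amplify.

**Lemma 3.3.** *Suppose $T_N$ has a $(P,\phi,\epsilon)$-plan with $\phi,\epsilon\le1$. For all integers $g,h\ge1$:*

*(a) $T_{N^{2g}}$ has a $\bigl((16P)^g,\ \phi^g,\ (16\epsilon^{1/3})^g\bigr)$-plan.*

*(b) $T_{N^h}$ has an $\bigl(hP,\ \phi,\ (3\epsilon^{1/3})^h\bigr)$-plan.*

**Proof.** Write $T=T_N$, $F=\sum_\rho F_\rho$, and $D=\sum_{j\in E}D_j$.

(a) Expand $T^{\otimes 2g}$ into at most $16^g$ tensor products, each of whose factors is $F$ or some $D_j$. If a product has at least $g$ factors $F$, expand the first $g$ of them into pieces and leave all other factors whole. This gives at most $P^g$ forms, each $\phi^g$-local. In any other product, some $D_j$ occurs at least $g/3$ times. That product is $\epsilon^{g/3}$-thin in argument $j$, and we add it to the new $j$th remainder.

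(b) Use the telescoping identity
$$T^{\otimes h}=\sum_{i=1}^{h}D^{\otimes(i-1)}\otimes F\otimes T^{\otimes(h-i)}+D^{\otimes h}.$$
Expanding the one displayed $F$ in each term of the sum gives at most $hP$ forms, each $\phi$-local. The last term is a sum of at most $3^h$ products. In each, some $D_j$ occurs at least $h/3$ times, and we assign the product as in (a). ∎

Part (b) is the crucial step. The remainder shrinks exponentially in $h$, while the number of pieces grows only linearly. A piece becomes a complicated form, but a reducer pays only for what it receives.

### 3.3 The Conversion Theorem

**Theorem 3.4.** *Suppose $T_{n_0}$ has a $(P_0,K_0)$-splitting that is raw in the arguments of $U$, with $P_0<K_0^\sigma$. There is a constant $c\ge1$, depending only on $n_0,P_0,K_0,\sigma$, such that for all $K\ge2$ and $0<\epsilon\le1/K$, some $T_N$ with $N\le\epsilon^{-c}$ has a*
$$\bigl(cK^\sigma\log_2(1/\epsilon),\ 1/K,\ \epsilon\bigr)\text{-plan.}$$

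**Proof.** The $i$th tensor power of the given splitting is a $(P_0^i,K_0^i)$-splitting, raw in the same arguments. Fix $i$ so large that $\kappa=2^{-39}K_0^i$ satisfies $\kappa\ge2$ and $16P_0^i\le\kappa^\sigma$. Then:

1. Lemma 3.2 gives a $(P_0^i,\ 1/\kappa,\ 2^{-39})$-plan for $T_{N_0}$, for a constant $N_0$.
2. Lemma 3.3(a) turns it into a $(\kappa^{\sigma g},\ \kappa^{-g},\ 2^{-9g})$-plan.
3. Lemma 3.3(b) turns that into an $(h\kappa^{\sigma g},\ \kappa^{-g},\ 2^{-gh})$-plan for $T_N$ with $N=N_0^{2gh}$, since $3\cdot2^{-3g}\le2^{-g}$.

Put $\ell=\log_2(1/\epsilon)\ge1$, $g=\lceil\log_\kappa K\rceil$, and $h=\lceil\ell/g\rceil$. Then $\kappa^{-g}\le1/K$ and $2^{-gh}\le\epsilon$. There are at most $2\ell(\kappa K)^\sigma$ pieces. Since $g\le\ell+1$, we have $gh\le\ell+g\le3\ell$, and so $N\le\epsilon^{-6\log_2N_0}$. ∎

## 4. Triangle Counting

### 4.1 Lower Bound for Any Number of Rounds

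**Theorem 4.1.** *For $q\le n^2$, every polynomial algorithm for the triangle sum, with any number of rounds, has cost at least $\frac1{16}n^2(n^2/q)^{\tau-1}$.*

**Proof.** Let $\Gamma$ be the cost. Every input must be received, so $\Gamma\ge3n^2$. This settles the case $4q\ge n^2$. Assume $4q<n^2$; we extract a splitting from the algorithm.

Every value $y$ in the computation is a polynomial in the inputs. Write $y^{[d]}$ for its homogeneous part of degree $d$. Suppose reducer $R$ receives the vector $y=(y_1,\dots,y_{q_R})$ and produces $z$. Write $z=\sum_d f_d(y-y^{[0]})$, with $f_d$ homogeneous of degree $d$, and put $Q_z=f_2(y^{[1]})$. Then, for some scalars $\beta_{ab}$,
$$z^{[2]}=f_1(y^{[2]})+Q_z,\qquad z^{[3]}=f_1(y^{[3]})+\sum_{a,b}\beta_{ab}\,y_a^{[1]}y_b^{[2]}+f_3(y^{[1]}).$$

By induction on rounds, the quadratic part of every received value is a linear combination of the forms $Q_z$, as $z$ ranges over messages. A second induction then expresses every cubic part, in particular that of the output, in the form
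$$T_n=\sum_{\text{messages }z}\ell_zQ_z+\sum_RG_R. \tag{1}$$
Here each $\ell_z$ is a linear form in the inputs, and $G_R$ is a cubic form in the linear parts of the $q_R$ values that $R$ receives.

Say that a cubic form has *width* $w$ if it is expressed in $w$ linear forms. Let $R$ send $m_R$ messages. Divide them into $\max(1,\lceil m_R/q\rceil)$ groups of at most $q$. Add the terms $\ell_zQ_z$ within each group, and include $G_R$ in the first group. A group of $s$ messages gives a cubic of width $q_R+s\le2q$. The total width is at most
$$\sum_R\bigl(q_R(1+m_R/q)+m_R\bigr)\le\sum_R(q_R+2m_R)\le3\Gamma .$$

Pack these cubics greedily into bins, closing a bin when its total width reaches $2q$. Each bin has width at most $4q$. Since $\Gamma\ge3q$, the number of bins is $P\le3\Gamma/(2q)+1\le2\Gamma/q$.

In each bin, keep only the monomials with one variable from each of $A$, $B$, and $C$. By (1), the resulting trilinear forms still sum to $T_n$. Each depends on $A$ only through the $A$-parts of at most $4q$ linear forms, and likewise for $B$ and $C$. We have a $(P,n^2/(4q))$-splitting, so
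$$2\Gamma/q\ge P\ge\bigl(n^2/(4q)\bigr)^\tau\ge(n^2/q)^\tau/8 .\qquad∎$$

### 4.2 Matching Upper Bound in Two Rounds

**Theorem 4.2.** *For every field and every $\delta>0$ there is a $\gamma>0$ with the following property. For all large $n$ and $n^{2-\gamma}\le q\le n^2$, the triangle sum has a two-round polynomial algorithm of cost $O(n^2(n^2/q)^{\tau-1+\delta})$. Its second round has one reducer.*

**Proof.** We may assume $\delta\le1/2$. Apply Theorem 3.4 with $\sigma=\tau+\delta/2$, $U=\emptyset$, and $E=\{1,2,3\}$, and set $\gamma=1/(4c)$. Let $K$ be an integer with $2\le K\le25n^2/q$, to be fixed at the end, and put
$$\epsilon=\frac{q}{24(K+1)n^2}.$$
Then $K\le1/\epsilon\le624(n^2/q)^2$. We get a plan for $T_N$ with $P\le cK^\sigma\log_2(1/\epsilon)$ pieces.

By the choice of $\gamma$, we have $N=O(n^{1/2})$, $K=O(n^{1/4})$, and $q\ge n^{7/4}$. So for large $n$, $NK\le n$ and $P\le q/2$.

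Pad the matrices with zeros to size $n'=N\nu\le2n$, where $K$ divides $\nu$. Regard them as $\nu\times\nu$ arrays of $N\times N$ blocks. The output is
$$\sum_{i,j,k=1}^{\nu}T_N(A_{ij},B_{jk},C_{ki}),\qquad\text{where }T_N=\sum_\rho F_\rho+D_1+D_2+D_3 .$$
Since $D_1$ is $\epsilon$-thin in its first argument, it is a dot product
$$D_1(X,Y,Z)=(\Pi X)\cdot\Phi(Y,Z),$$
with $\Pi$ linear, $\Phi$ bilinear, and both vectors of length at most $\epsilon N^2$.

The first round has two kinds of reducer.

- **Piece reducers.** Reducer $\rho$ receives, from every block of each matrix, the positions that $F_\rho$ reads. It sends the single value $\sum_{i,j,k}F_\rho(A_{ij},B_{jk},C_{ki})$.

- **Strip reducers.** Partition $\{1,\dots,\nu\}$ into $K$ equal ranges. The reducer for range $J$ receives every block whose row or column index lies in $J$. It sends $\Pi A_{ij}$ for all $i\in J$ and all $j$. It also sends, for all $i$ and $j$,
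$$\Phi^J_{ij}=\sum_{k\in J}\Phi(B_{jk},C_{ki}).$$
It does the same for $D_2$ and $D_3$, with the roles of the three matrices rotated.

The second-round reducer computes
$$\sum_{i,j}(\Pi A_{ij})\cdot\sum_J\Phi^J_{ij}=\sum_{i,j,k}D_1(A_{ij},B_{jk},C_{ki}),$$
and likewise for $D_2$ and $D_3$. Adding these three numbers to the values from the piece reducers gives the output. The number of values it receives is at most
$$P+3(K+1)\epsilon n'^2\le q/2+q/2=q .$$

Each first-round reducer is assigned at most a fraction $2/K$ of the positions of each matrix. It therefore receives at most $6n'^2/K\le24n^2/K$ inputs. Take $K=\lceil24n^2/q\rceil$. Then every reducer has size at most $q$, and the cost is at most
$$(P+K+1)q=O\bigl(n^2(n^2/q)^{\tau-1+\delta}\bigr).\qquad∎$$

Theorems 4.1 and 4.2 show that, for large reducers, two rounds have the same exponent as unlimited rounds among polynomial algorithms.

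The algorithm does not compute the join. A set of $q$ entries contains $O(q^{3/2})$ triples $(a_{ij},b_{jk},c_{ki})$. Hence only a fraction $O((n^2/q)^{\tau+\delta-3/2})$ of the $n^3$ triples ever meet at a first-round reducer.

### 4.3 Graphs with Fewer Edges

Because the first shuffle moves raw inputs, it becomes cheaper when edges are absent. In the next theorem, $\omega$ is the exponent in characteristic zero. The numbers $n$ and $m$ are known in advance, and the mappers share random bits.

**Theorem 4.3.** *For every $\delta>0$ there is a $\gamma>0$ with the following property. For all large $n$ and $n^{2-\gamma}\le q\le m$, the triangles of any graph with $n$ nodes and $m$ edges can be counted exactly in two rounds, using values of $O(\log n)$ bits. With probability $1-e^{-\Omega(\sqrt n)}$, every reducer receives at most $q$ values and the cost is*
$$O\bigl(m(m/q)^{\omega/2-1+\delta}\log n\bigr).$$

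**Proof.** Assume $\delta\le1/2$ and put $\sigma=\omega/2+\delta$. Fix an expression over $\mathbb Q$ for some $T_k$ as a sum of fewer than $k^{2\sigma}$ products. Choose a prime $p$ with $n^3<p\le2n^3$. For large $n$ the expression reduces modulo $p$, and the constant $c$ of Theorem 3.4 does not depend on $p$.

Run the algorithm of Theorem 4.2 over $\mathbb F_p$ with this $\sigma$, with $K=\lceil24m/q\rceil$, and with all three matrices equal to the adjacency matrix. Reducers treat entries that do not arrive as zero. The output determines the number of triangles, and the bound for the second-round reducer is unchanged.

To balance the first round, relabel the indices $i$, $j$, and $k$ of the padded sum $T_{n'}$ by three independent uniform permutations. This does not change the output. Fix a first-round reducer and one of the three matrices. The matrix has $2m$ nonzero entries, so the expected number that reach the reducer is at most $4m/K\le q/6$.

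This number depends on two of the permutations, and a transposition in either changes it by at most $2n'$. Exposing their $2n'$ values one at a time thus gives a martingale with steps at most $2n'$. By Azuma's inequality, the number exceeds $q/3$ with probability $e^{-\Omega(q^2/n^3)}=e^{-\Omega(\sqrt n)}$.

Take a union bound over the three matrices and the $P+K=O(n)$ reducers. When no bad event occurs, every reducer has size at most $q$, and the cost is at most $(P+K+1)q=O(qK^\sigma\log n)$. ∎

The exponent of $m/q$ in the replication rate is $1/2$ for listing. For counting in this range it is below $0.19$ by [3], and at most $1/8+\delta$ by [16].

### 4.4 Why the Reducers Must Be Large

The next bound allows reducers to compute arbitrary functions.

**Theorem 4.4.** *Over a finite field, for $q\ge2n$, every two-round algorithm for the triangle sum has cost at least $n^6/q^3$.*

**Proof.** Let first-round reducer $R$ receive $b_R$ entries of $B$, $a_{Ri}$ entries from row $i$ of $A$, and $c_{Ri}$ entries from column $i$ of $C$. Let it send $m_R$ values to the reducer that produces the output. Then $\sum_Rm_R\le q$.

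Fix $i$. For each pair $(j,k)$, set $a_{ij}=c_{ki}=1$ and set the rest of $A$ and $C$ to zero. The output is $b_{jk}$. Over these $n^2$ experiments, $R$ sees at most $(a_{Ri}+1)(c_{Ri}+1)$ different settings of its entries of $A$ and $C$.

Thus $B$ is determined if we record, for each $R$, either its entries of $B$ or its messages under all these settings. By counting,
$$n^2\le\sum_R\min\bigl(b_R,\ m_R(a_{Ri}+1)(c_{Ri}+1)\bigr)\le\sum_R\sqrt{b_Rm_R}\,\Bigl(\frac{a_{Ri}+c_{Ri}}2+1\Bigr).$$
Sum over $i$ and apply the Cauchy–Schwarz inequality. If $\Gamma$ is the cost, then
$$n^3\le(q/2+n)\sum_R\sqrt{b_Rm_R}\le q\sqrt{\Gamma q}.\qquad∎$$

In particular, for $2n\le q\le n^{6/5}$, no such algorithm costs less than $n^3/\sqrt q$.

## 5. Matrix Multiplication

### 5.1 Lower Bound for a Linear Second Round

The two-phase algorithm of [1] costs $4n^3/\sqrt q$, and its second round only adds. Under that restriction, not even the constant can be improved.

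**Theorem 5.1.** *A two-round algorithm for matrix multiplication with arbitrary first-round reducers and linear second-round reducers has cost at least $4n^3/\sqrt q$.*

**Proof.** Let first-round reducer $R$ receive $q_R$ inputs and send the vector $f_R(A,B)$ of $m_R$ values. Then $AB=\sum_R\Lambda_Rf_R(A,B)$ for linear maps $\Lambda_R$.

Let $e_{ij}$ be the matrix with a single 1, in position $(i,j)$. Since $e_{ij}e_{jk}=e_{ik}$,
$$e_{ik}=\sum_R\Lambda_R\bigl(f_R(e_{ij},e_{jk})-f_R(e_{ij},0)-f_R(0,e_{jk})+f_R(0,0)\bigr).$$
The term for $R$ vanishes unless $R$ receives both $a_{ij}$ and $b_{jk}$.

Fix $j$. Let $R$ receive $a_{Rj}$ entries from column $j$ of $A$ and $b_{Rj}$ entries from row $j$ of $B$. As $i$ and $k$ vary, the left sides span a space of dimension $n^2$. The terms for $R$ span a space of dimension at most
$$\min(m_R,\ a_{Rj}b_{Rj})\le\sqrt{m_R}\,(a_{Rj}+b_{Rj})/2 .$$
Summing over $R$ and $j$ gives
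$$n^3\le\frac12\sum_Rq_R\sqrt{m_R}\le\frac{\sqrt q}2\sum_R\sqrt{q_Rm_R}\le\frac{\sqrt q}4\sum_R(q_R+m_R).$$
The last sum is the cost. ∎

### 5.2 A Splitting That Is Raw in One Argument

There are now $n^2$ outputs, to be divided among many reducers. A reducer responsible for some rows of $AB$ can hold those rows of $A$ and a sketch of $B$, so it can evaluate a remainder that is thin in $B$. A remainder thin in $A$ would call for dividing the outputs by columns instead. We avoid that second remainder by starting from a splitting that is already raw in $A$.

**Lemma 5.2.** *Over every field, some $T_{n_0}$ has a $(P_0,K_0)$-splitting that is raw in the first argument and has $P_0<K_0^{1.4284}$.*

**Proof.** Write $\langle a,b,c\rangle$ for the form $\operatorname{tr}(ABC)$ with matrices of sizes $a\times b$, $b\times c$, and $c\times a$.

*The identity.* We use Schönhage's construction [18]. The first argument has variables $x_0$ and $x_{ij}$ for $i,j\le9$. The second has $y_i$ for $i\le9$ and $u_{ij}$ for $i,j\le8$. The third has $z_j$ for $j\le9$ and $v_{ij}$ for $i,j\le8$. Extend $u$ and $v$ to $9\times9$ arrays by
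$$u_{i9}=0,\qquad u_{9j}=-\sum_{i\le8}u_{ij},\qquad v_{9j}=0,\qquad v_{i9}=-\sum_{j\le8}v_{ij}.$$
The columns of $u$ and the rows of $v$ sum to zero. Therefore
$$\begin{aligned}&\sum_{i,j\le9}(x_0+x_{ij})(y_i+u_{ij})(z_j+v_{ij})-x_0\Bigl(\sum_iy_i\Bigr)\Bigl(\sum_jz_j\Bigr)\\&\qquad=x_0\sum_{i,j\le8}u_{ij}v_{ij}+\sum_{i,j\le9}x_{ij}(y_i+u_{ij})(z_j+v_{ij}).\end{aligned}\tag{2}$$
The left side is a sum of 82 products.

*Its powers.* Take the tensor power of (2) with $10h$ factors. Keep only the variables with exactly $3h$ factors $x_0$ in the first argument, exactly $3h$ factors of type $u$ in the second, and exactly $3h$ factors of type $v$ in the third. Set all other variables to zero.

In a surviving monomial on the right, the $3h$ positions holding $x_0$ use up all the factors of types $u$ and $v$. Every other position therefore holds some $x_{ij}y_iz_j$. So the right side becomes a sum of $\mu$ copies of $\langle\alpha,\alpha,\beta\rangle$ on disjoint variables, one for each choice of the $3h$ positions, where
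$$\mu=\binom{10h}{3h},\qquad\alpha=9^{7h},\qquad\beta=64^{3h}.$$
The left side is a sum of $82^{10h}$ products. The first factor of each contains at most one variable from each copy.

*One product from many.* Let $s=\lfloor\sqrt\mu\rfloor$. Keep $s^2$ copies, indexed by pairs $(I,J)$, and set the rest to zero. Substitute matrices $A_{IJ}$, $B_J$, and $C_I$ into copy $(I,J)$. This expresses $\langle s\alpha,s\alpha,\beta\rangle$ as a sum of $82^{10h}$ products, each reading at most $s^2$ entries of the first matrix.

*Balancing.* Let $t=\lceil s\beta/\alpha\rceil$ and $n_0=s\alpha t\beta$. Cut the ranges of the indices $i$, $j$, and $k$ of $T_{n_0}$ into $s\alpha t$, $s\alpha t$, and $\beta$ equal intervals. Then $T_{n_0}$ is a sum of $t^2$ instances of $\langle s\alpha,s\alpha,\beta\rangle$ whose entries are blocks. Apply the expression above to each instance.

Each resulting form reads at most $s^2$ of the $(s\alpha t)^2$ blocks of $A$. It depends on just one linear combination of the $s\alpha t\beta$ blocks of $B$, and likewise for $C$. Since $\alpha t\ge s\beta$, we have a splitting, raw in $A$, with
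$$K_0=(s\beta)^2,\qquad P_0=82^{10h}t^2 .$$

As $h\to\infty$, Stirling's formula gives $h^{-1}\ln\mu\to10\ln10-3\ln3-7\ln7=6.10864\ldots$. Hence
$$h^{-1}\ln K_0\to6.10864\ldots+6\ln64=31.06194\ldots$$
This exceeds $h^{-1}\ln\alpha^2=30.76114\ldots$, so $t^2\sim K_0/\alpha^2$. It follows that
$$h^{-1}\ln P_0\to10\ln82+0.30079\ldots=44.36798\ldots$$
The ratio of the two limits is $1.42837\ldots$, so a large $h$ suffices. ∎

### 5.3 Upper Bound in Two Rounds

**Theorem 5.3.** *There is a $\gamma>0$ such that, over every field, for all large $n$ and $n^{2-\gamma}\le q\le n^2$, two $n\times n$ matrices can be multiplied in two rounds at cost $O(n^2(n^2/q)^{3/7})$.*

**Proof.** Apply Theorem 3.4 to the splitting of Lemma 5.2, with $\sigma=1.4284<10/7$, $U=\{1\}$, and $E=\{2\}$. Take $K=\lceil12n^2/q\rceil$ and $\epsilon=1/K$. We get a plan for $T_N$ with $N\le K^c$ and $P=O(K^{10/7})$ pieces. By adding zero pieces, we may assume $P\ge K$.

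Taking the coefficients of the third argument turns the plan into an identity for $N\times N$ matrices:
$$XY=\sum_{\rho=1}^P\Lambda_\rho f_\rho(X,Y)+\Psi(X,\Pi Y).\tag{3}$$
Here $\Lambda_\rho$ and $\Pi$ are linear, and $f_\rho$ and $\Psi$ are bilinear. Each $f_\rho$ reads at most $N^2/K$ entries of each matrix. The vectors $f_\rho(X,Y)$ and $\Pi Y$ have length at most $N^2/K$.

Set $\gamma=1/(c+2)$, so that $NP\le n$ for large $n$. Pad the matrices to size $n'=N\nu\le2n$, with $P$ dividing $\nu$, and cut them into $N\times N$ blocks. Partition the block indices into $P$ equal ranges. There is one second-round reducer for each range. The first round is as follows.

- **Piece reducers.** Reducer $\rho$ receives, from every block, the positions that $f_\rho$ reads. For all $i,k$ it computes $g_{\rho ik}=\sum_jf_\rho(A_{ij},B_{jk})$. It sends this vector to the second-round reducer whose range contains $i$.

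- **Strip reducers.** The reducer for range $J$ receives the block rows of $A$ and $B$ indexed by $J$. It forwards its part of $A$ to the second-round reducer for $J$. It sends $\Pi B_{jk}$, for all $j\in J$ and all $k$, to every second-round reducer.

By (3), the second-round reducer for $J$ can compute, for all $i\in J$ and all $k$, the output block
$$(AB)_{ik}=\sum_\rho\Lambda_\rho g_{\rho ik}+\sum_j\Psi(A_{ij},\Pi B_{jk}).$$

A first-round reducer receives at most $2n'^2/K$ inputs. A second-round reducer receives at most $P\cdot(\nu^2/P)\cdot N^2/K=n'^2/K$ values from the piece reducers. It also receives $n'^2/P$ entries of $A$ and at most $n'^2/K$ sketch values.

Every reducer thus receives at most $3n'^2/K\le q$ values. There are $3P$ reducers, so the cost is at most $3Pq=O(n^2(n^2/q)^{3/7})$. ∎

## 6. Summary

With large reducers, two rounds can aggregate a join with polynomially less communication than computing the join requires. For the dense triangle sum they attain the exponent of the best polynomial algorithms with any number of rounds. For graphs with $m\ge q\ge n^{2-\gamma}$, the cost of counting triangles scales with the number of edges. For matrix multiplication, the standard two-phase cost is optimal when the second round is linear, and it can be beaten for $q\ge n^{2-\gamma}$ when the second round multiplies.

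### 6.1 Open Problems

We have not determined $\tau$. The forms in a splitting need not be matrix products, so $\tau$ may be smaller than $\omega/2$.

We do not know where, between $q=n^{6/5}$ and $q=n^{2-\gamma}$, two-round counting first becomes cheaper than listing.

Finally, we have no matching lower bound for Theorem 5.3. For large reducers, three rounds multiply matrices with replication exponent arbitrarily close to $\omega/2-1$. Can two rounds do the same?
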